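\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,braket}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}

\title{\Large Three-level spread complexity at infinite temperature\\ from a Laplacian on a triangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nandy recently expressed the spread complexity of three levels at infinite temperature, averaged over a Gaussian ensemble, as an integral over the spacing-ratio distribution. We give a short proof of this formula, valid for every real Dyson index $\beta_D\ge0$. In the energy basis, the Krylov position operator is the Laplacian of a weighted triangle, and its trace and one test vector fix the edge weights. Neither the last Krylov vector nor any Krylov wavefunction has to be computed. The same argument gives the Krylov variance and, for unequally spaced levels, the universal late-time values. In a separate step, we prove the power laws by which the averaged complexity and variance relax for $\beta_D=0,1,2,4$, and find their amplitudes.
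\end{abstract}

\section{Introduction}

The spread complexity of a state is its mean position on the chain generated by the Lanczos algorithm \cite{BCMW}. Its time dependence is sensitive to level statistics, but exact ensemble averages are rare, because the chain itself changes with the spectrum. For two levels, one averages over a single gap and finds a confluent hypergeometric function (see Refs.\,\cite{CJLPQ,FV} and the references in Ref.\,\cite{Nandy}). For large spectra, an approximate formula follows from a hypothesis on the position operator in the energy basis \cite{BDM}.

The three-level problem at infinite temperature was solved by Nandy \cite{Nandy}. Let the levels have the joint density
\begin{align}
\mathcal{P}(E_1,E_2,E_3)\propto e^{-\frac{3\kappa}{2}\sum_kE_k^2}\prod_{k<l}|E_k-E_l|^{\beta_D}\,,\qquad \beta_D\ge0\,,\quad\kappa>0\,.
\label{eq:jpdf}
\end{align}
The orthogonal, unitary and symplectic ensembles (GOE, GUE, GSE) of Ref.\,\cite{Nandy} have $\beta_D=1,2,4$ and $\kappa=\beta_D/2$. Independent standard normal (IID) levels have $\beta_D=0$ and $\kappa=1/3$. Write $\gamma=1+\frac32\beta_D$ and $Q_r=1+r+r^2$, and let
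\begin{align}
P_{\beta_D}(r)\propto(r+r^2)^{\beta_D}\,Q_r^{-\gamma}
\end{align}
be the spacing-ratio distribution \cite{Atas}, normalized on $(0,\infty)$. The main result of Ref.\,\cite{Nandy} is that, at all times, the ensemble average of the complexity equals
\begin{align}
\E\,K_S(t)=1-\frac29\int_0^1\dd r\,\frac{P_{\beta_D}(r)}{Q_r}\sum_{f\in\{1,r,1+r\}}\alpha_f\;{}_1F_1\Big(\gamma;\frac12;-\frac{f^2t^2}{4\kappa Q_r}\Big)\,,
\label{eq:main}
\end{align}
where
\begin{align}
\alpha_1=2+5r+5r^2\,,\qquad\alpha_r=5+5r+2r^2\,,\qquad\alpha_{1+r}=2-r+2r^2\,.
\label{eq:alpha}
\end{align}

The derivation in Ref.\,\cite{Nandy} constructs all three Krylov vectors, the last one as a vector product with signs set by the ordering of the levels. It projects the evolving state on these vectors, expands the squared moduli, and collects the three polynomials \eqref{eq:alpha} frequency by frequency. After the ensemble average, a reflection property of the wavefunctions reduces the range of $r$ to $(0,1)$. As noted there, the formula for a single spectrum also appears in Ref.\,\cite{CDL}. The qutrit calculation of Ref.\,\cite{CMS} likewise goes through the individual Krylov vectors and wavefunctions.

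Here we prove Eq.\,\eqref{eq:main} without computing the wavefunctions. The position operator annihilates the initial state, which is the constant vector in the energy basis. It is therefore a graph Laplacian, and the coefficients we want are its edge weights. One linear equation, in which time does not appear, gives all of them at once:
\begin{align}
\alpha_f=5Q_r-3f^2\,.
\label{eq:alphaone}
\end{align}
The result is manifestly symmetric in the levels, which makes the reflection argument unnecessary. The remaining average is one Gaussian integral. For it we use the substitution of Ref.\,\cite{Atas} and the same power series as Ref.\,\cite{Nandy}, and we claim no novelty for that step. The energy-basis matrix of the position operator is used in Refs.\,\cite{Nandy,BDM}, and its trace and the sum rule implied by $K_S(0)=0$ are noted in Ref.\,\cite{BDM}. The quadratic form of a Laplacian is textbook material \cite{Chung}. Our contribution is to use that form to determine the three-level coefficients.

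Section \ref{sec:setup} fixes the notation. The complete proof of Eq.\,\eqref{eq:main} consists of Secs.\,\ref{sec:K} and \ref{sec:avg}, and it relies on no result from the papers above. The other subsections are not needed for it. They recover the variance and the late-time values (Secs.\,\ref{sec:V} and \ref{sec:Vavg}) and prove the relaxation laws for $\beta_D=0,1,2,4$ (Sec.\,\ref{sec:late}).

\section{Krylov-space quantities and the position operator}
\label{sec:setup}

Let $H=\mathrm{diag}(E_1,E_2,E_3)$, with distinct levels listed in any order. We write $\bar E$ for their mean and set
\begin{align}
\varepsilon_k=E_k-\bar E\,,\qquad\omega_{kl}=|E_k-E_l|\,,\qquad Q=\frac12\sum_{k<l}\omega_{kl}^2=\frac32\sum_k\varepsilon_k^2\,.
\end{align}
The infinite-temperature state $\ket{K_0}$ has equal components in the energy basis. The Krylov basis $\ket{K_0},\ket{K_1},\ket{K_2}$ is the Gram--Schmidt orthonormalization of $\ket{K_0},H\ket{K_0},H^2\ket{K_0}$. It is a real basis of $\mathbb{C}^3$, and it begins with
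\begin{align}
\ket{K_0}=\frac{1}{\sqrt3}\,(1,1,1)\,,\qquad\ket{K_1}=\sqrt{\frac{3}{2Q}}\,(\varepsilon_1,\varepsilon_2,\varepsilon_3)\,.
\label{eq:K1}
\end{align}
Let $\ket{\Psi(t)}=e^{-iHt}\ket{K_0}$ and $p_n(t)=|\langle K_n|\Psi(t)\rangle|^2$. The spread complexity $K_S(t)$ and the Krylov variance $V_S(t)$ are the mean and the variance of $n$ in this distribution. In particular,
\begin{align}
K_S(t)=\bra{\Psi(t)}X\ket{\Psi(t)}\,,\qquad X=\sum_{n=0}^2n\ket{K_n}\bra{K_n}\,.
\end{align}
Ensemble averages are always indicated by $\E$.

\section{A single spectrum at infinite temperature}

\subsection{Spread complexity from the edge weights}
\label{sec:K}

The matrix $X$ is real and symmetric, and its rows sum to zero because $X\ket{K_0}=0$. With $c_{kl}=-X_{kl}$ for $k\ne l$, its diagonal entries are thus $X_{kk}=\sum_{l\neq k}c_{kl}$. Hence, for every $z\in\mathbb{C}^3$,
\begin{align}
\bra{z}X\ket{z}=\sum_{k<l}c_{kl}\,|z_k-z_l|^2\,,\qquad\sum_{k<l}c_{kl}=\frac12\,\mathrm{Tr}\,X=\frac32\,.
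\label{eq:lap}
\end{align}
Take $z=(1,-1,0)$. The sum over edges is $4c_{12}+c_{13}+c_{23}=3c_{12}+\frac32$. On the other hand, $z$ lies in the plane orthogonal to $\ket{K_0}$, where $X$ acts as $2-\ket{K_1}\bra{K_1}$. Therefore
\begin{align}
3c_{12}+\frac32=2\langle z|z\rangle-|\langle K_1|z\rangle|^2=4-\frac{3\omega_{12}^2}{2Q}\,.
\label{eq:test}
\end{align}
Since the labels were arbitrary, this fixes every edge weight. Now take $z=\Psi(t)$ in Eq.\,\eqref{eq:lap}, so that $|z_k-z_l|^2=\frac23(1-\cos\omega_{kl}t)$. We obtain
\begin{align}
K_S(t)=1-\frac19\sum_{k<l}A_{kl}\cos(\omega_{kl}t)\,,\qquad A_{kl}\equiv6c_{kl}=5-\frac{3\omega_{kl}^2}{Q}\,.
\label{eq:K}
\end{align}

\subsection{Variance and late-time values}
\label{sec:V}

The projector $\ket{K_1}\bra{K_1}$ is also real and symmetric, annihilates $\ket{K_0}$, and has trace one. For its edge weights $c'_{kl}$, the same test vector gives $3c'_{12}+\frac12=3\omega_{12}^2/(2Q)$, that is, $6c'_{kl}=4-A_{kl}$. Using also $\sum_n(n-1)^2p_n=1-p_1$, we have
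\begin{align}
p_1(t)=\frac13-\frac19\sum_{k<l}(4-A_{kl})\cos(\omega_{kl}t)\,,\qquad V_S=1-p_1-(1-K_S)^2\,.
\label{eq:p1}
\end{align}

To expand the square, note that one of the $\omega_{kl}$ is the sum of the other two, which implies $\sum\omega_{kl}^4=2Q^2$. Thus $\sum A_{kl}=9$ and $\sum A_{kl}^2=75-60+18=33$, and the three pairwise products of the $A_{kl}$ add up to $24$. If $m$ is the index other than $k$ and $l$, it follows that
\begin{align}
B_{kl}\equiv A_{km}A_{lm}=A_{kl}^2-9A_{kl}+24\,.
\end{align}
With $2\cos(\omega_{km}t)\cos(\omega_{lm}t)=\cos(\omega_{kl}t)+\cos(3\varepsilon_mt)$, Eq.\,\eqref{eq:p1} becomes
\begin{align}
V_S(t)=\frac{25}{54}+\frac{1}{162}\sum_{k<l}\Big[&\,2(12-A_{kl}^2)\cos(\omega_{kl}t)\nonumber\\
&-A_{kl}^2\cos(2\omega_{kl}t)-2B_{kl}\cos(3\varepsilon_mt)\Big]\,.
\label{eq:V}
\end{align}

Unless the levels are equally spaced, no frequency in Eqs.\,\eqref{eq:K} and \eqref{eq:V} vanishes and the $\omega_{kl}$ are distinct. The infinite-time averages of $K_S$, $V_S$ and $(K_S-1)^2$ are then
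\begin{align}
K_S^\infty=1\,,\qquad V_S^\infty=\frac{25}{54}\,,\qquad\delta K_S^2=\frac{33}{162}=\frac{11}{54}\,,
\end{align}
which are the universal values of Ref.\,\cite{Nandy}. At equal spacing, the outer pair of levels has $\varepsilon_m=0$ and $B_{kl}=16$, so that $V_S^\infty$ drops to $\frac{43}{162}$.

\section{Gaussian ensembles}

\subsection{Ensemble average of the spread complexity}
\label{sec:avg}

Under the density \eqref{eq:jpdf}, the levels are almost surely distinct. Let $x,y>0$ be the two adjacent gaps, so that $Q=x^2+xy+y^2$. Since $\sum_kE_k^2=3\bar E^2+\frac23Q$, integrating out $\bar E$ leaves the weight $[xy(x+y)]^{\beta_D}e^{-\kappa Q}\,\dd x\,\dd y$. Both this weight and Eq.\,\eqref{eq:K} are symmetric in $x$ and $y$, so we may set $y=rx$ with $0<r<1$. The weight is then
\begin{align}
(r+r^2)^{\beta_D}\,x^{2\gamma-1}e^{-\kappa Q_rx^2}\,\dd x\,\dd r\,.
\label{eq:weight}
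\end{align}
The frequencies in Eq.\,\eqref{eq:K} are $fx$ with $f\in\{1,r,1+r\}$. Their coefficients are $A_f=5-3f^2/Q_r=\alpha_f/Q_r$, which do not depend on $x$.

For $a>0$ and real $b$, we integrate the cosine series term by term, as domination by $\cosh(bx)$ allows. With $(2j)!=4^jj!\,(\frac12)_j$, this gives
\begin{align}
\int_0^\infty\dd x\,x^{2\gamma-1}e^{-ax^2}\cos(bx)=\sum_{j\ge0}\frac{(-b^2)^j}{(2j)!}\,\frac{\Gamma(\gamma+j)}{2a^{\gamma+j}}=\frac{\Gamma(\gamma)}{2a^\gamma}\;{}_1F_1\Big(\gamma;\frac12;-\frac{b^2}{4a}\Big)\,.
\label{eq:gauss}
\end{align}
Put $a=\kappa Q_r$. For $b=0$, Eq.\,\eqref{eq:gauss} shows that the density of $r$ is proportional to $P_{\beta_D}(r)$. On $(0,1)$ it equals $2P_{\beta_D}(r)$, since $P_{\beta_D}(1/r)=r^2P_{\beta_D}(r)$. For $b=ft$, it shows that the average of $\cos(fxt)$ at fixed $r$ is
\begin{align}
\mathcal{F}(f)={}_1F_1\Big(\gamma;\frac12;-\frac{f^2t^2}{4\kappa Q_r}\Big)\,.
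\end{align}
The average of Eq.\,\eqref{eq:K} is therefore $1-\frac19\int_0^1\dd r\,2P_{\beta_D}(r)\sum_fA_f\,\mathcal{F}(f)$. This proves Eq.\,\eqref{eq:main} for all $\beta_D\ge0$, $\kappa>0$ and real $t$.

\subsection{Ensemble average of the variance}
\label{sec:Vavg}

Equation \eqref{eq:V} is also symmetric in the gaps. For $f=1,\,r,\,1+r$, one has $3|\varepsilon_m|=\tilde fx$ with $\tilde f=1+2r,\,2+r,\,1-r$, respectively. Replacing each cosine as above, and writing $B_f=A_f^2-9A_f+24$, we find
\begin{align}
\E\,V_S(t)=\frac{25}{54}+\frac1{81}\int_0^1\dd r\,P_{\beta_D}(r)\sum_f\Big[2(12-A_f^2)\mathcal{F}(f)-A_f^2\,\mathcal{F}(2f)-2B_f\,\mathcal{F}(\tilde f)\Big]\,.
\end{align}
This is the variance formula of Ref.\,\cite{Nandy}. The three quartic polynomials listed in Eq.\,(4.12) there are $\nu_f=12Q_r^2-\alpha_f^2$.

\subsection{Relaxation to the late-time values}
\label{sec:late}

In Ref.\,\cite{Nandy}, the relaxation exponents are inferred from the behavior of the density near degeneracies and checked numerically. The symmetric forms \eqref{eq:K} and \eqref{eq:V} allow us to prove them. We leave the levels unordered and introduce polar coordinates in the plane of centered energies,
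\begin{align}
E_1-E_2=2\sqrt{Q/3}\,\sin\varphi\,,\qquad3\varepsilon_3=2\sqrt Q\,\cos\varphi\,,\qquad\rho=\sqrt{\kappa Q}\,.
\end{align}
Since $\omega_{13}\omega_{23}=\frac14|9\varepsilon_3^2-\omega_{12}^2|=\frac Q3|3-4\sin^2\varphi|$, the weight is $\rho^{2\gamma-1}e^{-\rho^2}|\sin3\varphi|^{\beta_D}\,\dd\rho\,\dd\varphi$. For the pair $(k,l)=(1,2)$, the coefficients are
\begin{gather}
A=3+2\cos2\varphi\,,\qquad A^2=11+12\cos2\varphi+2\cos4\varphi\,,\nonumber\\
B=8-6\cos2\varphi+2\cos4\varphi\,.
\label{eq:harm}
\end{gather}
For $h(\varphi)=h_0+h_1\cos2\varphi+h_2\cos4\varphi$, define
\begin{align}
S_h(\tau)=\E\big[h\cos(\tau\rho\sin\varphi)\big]\,,\qquad C_h(\tau)=\E\big[h\cos(\tau\rho\cos\varphi)\big]\,.
\end{align}
The three pairs of levels contribute equally to the averages. With $\tau=2t/\sqrt{3\kappa}$, we thus have
\begin{align}
\E\,K_S-1=-\frac{S_A(\tau)}{3}\,,\qquad\E\,V_S-\frac{25}{54}=\frac{2S_{12-A^2}(\tau)-S_{A^2}(2\tau)-2C_B(\sqrt3\,\tau)}{54}\,.
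\label{eq:SC}
\end{align}

Consider first $\beta_D=1$. By Eq.\,\eqref{eq:gauss} and Kummer's transformation ${}_1F_1(a;b;-s)=e^{-s}\,{}_1F_1(b-a;b;s)$ \cite{DLMF},
\begin{align}
G(u)\equiv\E\cos(u\rho)=\Big(1-u^2+\frac{u^4}{12}\Big)e^{-u^2/4}=\frac43\,\frac{\dd^4}{\dd u^4}\,e^{-u^2/4}\,.
\end{align}
Hence $\int_0^\infty G\,\dd u=0$ and $\int_0^\infty uG\,\dd u=-\frac23$. By symmetry we may restrict $\varphi$ to $(0,\frac\pi2)$, where $|\sin3\varphi|$ integrates to one. With $v=\cos\varphi$ in the second integral,
\begin{align}
S_h(\tau)=\int_0^{\pi/2}\dd\varphi\,|\sin3\varphi|\,h\,G(\tau\sin\varphi)\,,\qquad C_h(\tau)=\int_0^1\dd v\,|1-4v^2|\,h\,G(\tau v)\,.
\end{align}
In the first, put $\varphi=u/\tau$. Since $\sin\varphi\ge2\varphi/\pi$ and $G$ has Gaussian decay, dominated convergence gives $\tau^2S_h\to3h(0)\int_0^\infty uG\,\dd u=-2h(0)$. In the second, $|1-4v^2|\,h$ is a constant plus $O(v^2)$, and $\int_0^\infty G\,\dd u=0$ gives $C_h=O(\tau^{-3})$. As $A=5$ at $\varphi=0$, Eq.\,\eqref{eq:SC} yields, for $t\to\infty$,
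\begin{align}
\E\,K_S-1\sim\frac{5\kappa}{2t^2}\,,\qquad\E\,V_S-\frac{25}{54}\sim\frac{43\kappa}{48t^2}\qquad(\beta_D=1)\,.
\end{align}

Now let $\beta_D$ be an even integer, so that $\gamma$ is an integer. Then $h\sin^{\beta_D}3\varphi$ is a finite combination of the functions $\cos2j\varphi$, and its terms with $j\ge\gamma$ are
\begin{align}
(-1)^{\beta_D/2}\,2^{-\beta_D}\big[h_1\cos2\gamma\varphi+h_2\cos(2\gamma+2)\varphi\big]\,.
\label{eq:top}
\end{align}
By Bessel's integral, the mean of $\cos(2j\varphi)\cos(u\sin\varphi)$ over the circle is $J_{2j}(u)$. It acquires a factor $(-1)^j$ when $\sin\varphi$ is replaced by $\cos\varphi$. The radial integral is the Weber--Sonine formula \cite{Watson},
\begin{align}
\int_0^\infty\dd\rho\,\rho^{2\gamma-1}e^{-\rho^2}J_{2j}(\tau\rho)=\frac{\Gamma(\gamma+j)}{2\,(2j)!}\,s^j\,{}_1F_1(\gamma+j;2j+1;-s)\,,\qquad s=\frac{\tau^2}{4}\,.
\label{eq:weber}
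\end{align}
For $j<\gamma$, Kummer's transformation turns this into a polynomial times $e^{-s}$. For $j\ge\gamma$, we use ${}_1F_1(a;b;-s)\sim s^{-a}\,\Gamma(b)/\Gamma(b-a)$, valid for $b>a>0$ and $s\to\infty$ \cite{DLMF}. The integral \eqref{eq:weber} is then asymptotic to $s^{-\gamma}\,\Gamma(\gamma+j)/[2\,(j-\gamma)!]$. Only the two terms \eqref{eq:top} therefore give a power law. Dividing by the normalization $\frac12\Gamma(\gamma)\,2^{-\beta_D}\binom{\beta_D}{\beta_D/2}$, we obtain
\begin{gather}
s^\gamma S_h\to D\,(h_1+2\gamma h_2)\,,\qquad s^\gamma C_h\to(-1)^\gamma D\,(h_1-2\gamma h_2)\,,\nonumber\\
D=(-1)^{\beta_D/2}\,\frac{(2\gamma-1)!}{(\gamma-1)!}\binom{\beta_D}{\beta_D/2}^{-1}.
\end{gather}
Equations \eqref{eq:harm} and \eqref{eq:SC} now give
\begin{align}
\E\,K_S-1&\sim-\frac{2D}{3}\Big(\frac{3\kappa}{t^2}\Big)^{\gamma}\,,\\
\E\,V_S-\frac{25}{54}&\sim-\frac{2D}{27}\Big[(3+\gamma)(2+4^{-\gamma})-(3+2\gamma)(-3)^{-\gamma}\Big]\Big(\frac{3\kappa}{t^2}\Big)^{\gamma}\,.
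\end{align}
The bracket is positive because $2(3+\gamma)>3+2\gamma$. Both averages thus relax exactly as $t^{-2}$, $t^{-8}$ and $t^{-14}$ for IID levels, the GUE and the GSE. For example, $\E\,K_S-1\sim-\frac23t^{-2}$ for IID levels and $\E\,K_S-1\sim22680\,t^{-8}$ for the GUE.

\section{Conclusions and outlook}

The spacing-ratio formula \eqref{eq:main} follows from the Laplacian identity \eqref{eq:lap}, the linear equation \eqref{eq:test} and the Gaussian integral \eqref{eq:gauss}. All coefficients of the complexity and of the variance are polynomials in the single edge weight $5-3\omega_{kl}^2/Q$. The late-time values are universal because the sum of these weights and the sum of their squares do not depend on the spectrum. We have not revisited the separate results of Ref.\,\cite{Nandy} on the Krylov entropy and on finite temperature.

For $d$ distinct levels at infinite temperature, the position operator still has zero row sums, so the first identity in Eq.\,\eqref{eq:lap} holds on the complete graph with real edge weights. What is special to $d=3$ is that $\ket{K_1}$ alone determines $X$ on the complement of the initial state. It would be useful to know how much of the four-level Laplacian can be fixed by test vectors of the same kind.

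\end{document}
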